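# Cluster approximation and the inverse Ising model on unknown planar and finite-dimensional graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a method that reconstructs an Ising model on an unknown graph with short loops from magnetizations and pair correlations alone. We assume that the total interaction at each spin is bounded by a constant, which may be arbitrarily large, and that the graph is sparse and hyperfinite. This includes planar graphs and finite-range graphs in any fixed dimension, at any fixed temperature. For each fixed $\varepsilon>0$, the method recovers couplings and fields with error $\varepsilon$ per spin in polynomial time, using the statistics of $O(\ln N)$ samples of $N$ spins. If the couplings are independent with bounded densities, $O(N^2)$ operations suffice, with success probability $1-\varepsilon$. The speed-up rests on a property of linear response that holds on every graph: under the same assumptions on the couplings, the inverse correlation matrix is bounded away from zero on most bonds. On arbitrary graphs with at least $N/2$ bonds, this also yields an estimate whose overlap with the true couplings stays positive as $N$ grows.

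---

Ising and Potts models are routinely fitted to recordings of neural activity [1] and to families of protein sequences [2]. The data are usually reduced to their means and pair correlations, and the aim is to discover which variables interact directly. The unknown network often lives in physical space, as the contact graph of a protein does. It then contains many short loops, and its correlations may extend across the whole system.

Nguyen and Berg [3], and independently Ricci-Tersenghi [4], combined the Bethe–Peierls approximation with linear response. Their reconstruction needs no knowledge of the graph and is exact on trees at all temperatures. Reference [3] closes by proposing an extension to graphs with short loops, along the lines of the Kikuchi approximation. In this note we give such an extension and prove that it works, to any prescribed error per spin, without assuming decay of correlations.

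We consider $N\ge2$ spins $s_i=\pm1$ with the Boltzmann measure

$$p_\theta[\mathbf s]=\frac1{Z(\theta)}\exp\Big(\sum_i h_is_i+\sum_{i<j}J_{ij}s_is_j\Big),\qquad \theta=(h,J). \tag{1}$$

The matrix $J$ is symmetric and vanishes outside an unknown set $E$ of bonds. Norms $\|J\|_1$ and $\|J\|_2$ are taken over pairs $i<j$. The model has *width at most $w$* if

$$|h_i|+\sum_j|J_{ij}|\le w\quad\text{for all } i.$$

The inverse temperature is absorbed in $\theta$, and $w\ge1$ is an arbitrary known constant.

Write $m_i=\langle s_i\rangle$, $\chi_{ij}=\langle s_is_j\rangle$ and $C_{ij}=\chi_{ij}-m_im_j$. The data are numbers $\tilde m_i,\tilde\chi_{ij}\in[-1,1]$, called *$\delta$-accurate* if each lies within $\delta$ of its true value. Then $\tilde C_{ij}=\tilde\chi_{ij}-\tilde m_i\tilde m_j$ lies within $3\delta$ of $C_{ij}$. By Hoeffding's inequality, averages over $M\ge8\delta^{-2}\ln N$ independent samples are $\delta$-accurate with probability at least $1-2N^{-2}$.

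Methods that use only these data include mean-field inversion [5], the Sessak–Monasson expansion [6] and the adaptive cluster expansion [7]. Guarantees are known for trees [8], and for thresholding of correlations at high temperature [9]. The likelihood can also be maximized when the forward problem is tractable, as for ferromagnets [10] or at zero field on a *known* planar graph. For unknown planar graphs there is a greedy heuristic [11]. On general graphs, accurate inversion from sufficient statistics is intractable unless NP = RP [12, 13].

More is possible with more data. From full configurations, all couplings of any bounded-width model can be learned efficiently [14–16], and moments of an order growing linearly with $w$ are enough [17]. The low-temperature mean-field methods of [18, 19] likewise use the configurations. To my knowledge, no earlier work gives a guarantee from second-order statistics for unknown planar or finite-dimensional graphs with frustrated couplings at low temperature.

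We call a family of graphs *sparse and hyperfinite* if there are a constant $D$ and a function $k(\eta)$ with the following property. Each member with $N$ vertices has at most $DN$ bonds, and for every $\eta>0$ one can remove at most $\eta N$ vertices so that all remaining components have at most $k(\eta)$ vertices. There are two main examples.

- *Finite-dimensional graphs.* The vertices are points of $\mathbb R^d$ at mutual distance at least one, and the bonds have bounded length. Remove the points close to the walls of a randomly shifted coarse grid.
- *Planar graphs, and graphs excluding any fixed minor.* These have $O(N)$ bonds, and removing $O(N/\sqrt k)$ vertices leaves components of size at most $k$ [20–22].

The reconstruction is told neither the positions of the spins nor the decomposition.

We call the couplings *$\kappa$-disordered* if the graph and the fields are fixed, the $J_{ij}$ on the bonds are independent with densities at most $\kappa$, and the width is almost surely at most $w$. The densities may differ from bond to bond. Examples on graphs of bounded degree are the uniformly distributed couplings used in [3], and arbitrary bounded couplings with a small amount of uniform noise added.

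**Cluster reconstruction** has three steps, with parameters $K,k\in\mathbb N$ and $\eta\in(0,1)$.

1. *Screening.* For each spin $i$, start from the unit vector $u^0=e_i$. For $r=0,\dots,K-1$, choose $j_r\ne i$ maximizing $|(\tilde Cu^r)_{j}|$ and set
$$u^{r+1}=u^r-(\tilde Cu^r)_{j_r}\,e_{j_r}. \tag{2}$$
Let $L_i=\{j_0,\dots,j_{K-1}\}$. The *candidate graph* $\Gamma$ joins $i$ and $j$ when $j\in L_i$ and $i\in L_j$, so its degrees are at most $K$. The *clusters* are the nonempty sets of at most $k$ spins that are connected in $\Gamma$.

2. *Local fits.* For a model $\vartheta=(h',J')$ on the spins of a cluster $W$, with partition function $Z_W$, put
$$\ell_W(\vartheta)=\ln Z_W(\vartheta)-\sum_{i\in W}h'_i\tilde m_i-\sum_{i<j\in W}J'_{ij}\tilde\chi_{ij}+\sqrt\eta\,\|J'\|_1 . \tag{3}$$
Find $\theta^W$ minimizing $\ell_W$, to within $\eta$, among models of width at most $w$. Let $S_W=\ell_W(\theta^W)$. Apart from the small penalty, this is the cross-entropy of the fit.

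3. *Counting numbers.* Solve, to within $2w\eta N$, the linear program
$$\text{minimize }\sum_Wx_WS_W\quad\text{subject to}\quad x_W\ge0,\qquad\sum_{W\ni i}x_W=1\ \text{ for all } i. \tag{4}$$
Output $\hat\theta=(\hat h,\hat J)=\sum_Wx_W\theta^W$, where each $\theta^W$ is extended by zero.

In the *unscreened* version, step 1 is omitted and all nonempty sets of at most $k$ spins are clusters. We write $\mathcal D$ for the Kullback–Leibler divergence.

**Theorem 1.** *Fix a sparse and hyperfinite family, $w\ge1$, $\kappa>0$ and $\varepsilon>0$. There are parameters $K,k,\eta$ and an accuracy $\delta>0$, independent of $N$, such that the following holds for every graph in the family.*

*(a) For every model of width at most $w$ on the graph and all $\delta$-accurate data, unscreened cluster reconstruction uses $O(N^{k+1})$ operations and achieves*
$$\|\hat h-h\|_1+\|\hat J-J\|_1\le\varepsilon N,\qquad \mathcal D(p_\theta,p_{\hat\theta})\le\varepsilon N. \tag{5}$$

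*(b) With screening, cluster reconstruction uses $O(N^2)$ operations. If the couplings are $\kappa$-disordered, then with probability at least $1-\varepsilon$ over the couplings it achieves (5) for all $\delta$-accurate data.*

The expense in (b) is linear in the size of the input. The relative deviation $d=\|\hat J-J\|_2/\|J\|_2$ used in [3] satisfies $d^2\le2w\varepsilon N/\|J\|_2^2$, so it can be made arbitrarily small whenever $\|J\|_2^2$ is of order $N$. If all bonds have $|J_{ij}|\ge\alpha$, thresholding $|\hat J_{ij}|$ at $\alpha/2$ misclassifies at most $2\varepsilon N/\alpha$ pairs.

Step 1 is a truncated computation of the $i$-th column of $C^{-1}$, up to normalization. This is the matrix behind Bethe reconstruction, which at zero field reads $J_{ij}=-\frac12\operatorname{arcsinh}[2(C^{-1})_{ij}]$. On graphs with loops this formula generally gives wrong values. The next theorem shows that it nevertheless retains most bonds, whatever the graph.

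**Theorem 2.** *Consider $\kappa$-disordered couplings of width at most $w$ on an arbitrary graph.*

*(a) There are $c_1,c_2>0$, depending only on $w$, such that for every $\gamma>0$ each row of $C^{-1}$ has at most $c_1\gamma^{-2}$ entries of modulus at least $\gamma$, and each bond $(ij)$ satisfies*
$$\Pr\big[\,|(C^{-1})_{ij}|<\gamma\,\big]\le\kappa c_1\gamma^{c_2}.$$

*(b) Suppose $|E|\ge N/2$. Let $J^\Gamma$ equal $\tilde C$ on the candidate graph and zero elsewhere. For each $\varepsilon>0$ there are $K$ and $\delta,\omega>0$, depending only on $w,\kappa,\varepsilon$, such that with probability at least $1-\varepsilon$ all $\delta$-accurate data give $J^\Gamma\neq0$ and*
$$\sum_{i<j}J^\Gamma_{ij}J_{ij}\ge\omega\,\|J^\Gamma\|_2\|J\|_2 .$$

We start the proofs with a lower bound on fluctuations. It uses the standard Hubbard–Stratonovich decomposition into product measures (see for example [23]). Throughout, $c=e^{-20w}$.

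**Lemma 1.** *In a model of width at most $w$, every function $g=\sum_ih'_is_i+\sum_{i<j}J'_{ij}s_is_j$ satisfies*
$$\operatorname{Var}g\ \ge\ c\,\Phi(h',J'),\qquad \Phi(h',J')=\|J'\|_2^2+\sum_i\Big(|h'_i|-\sum_j|J'_{ij}|\Big)_+^2 . \tag{6}$$

*Proof.* The matrix $A=J+2wI$ is positive definite. Given $\mathbf s$, let $y$ be Gaussian with mean $A\mathbf s$ and covariance $A$. By Bayes' rule, the law of $\mathbf s$ given $y$ is proportional to $e^{(h+y)\cdot\mathbf s}$. The spins are therefore conditionally independent, with means $\mu_i=\tanh(h_i+y_i)$ and variances $\sigma_i^2\ge e^{-2|h_i+y_i|}$.

Since $\mathbb E|h_i+y_i|\le3w+\sqrt{2w}\le5w$, Jensen's inequality gives $\mathbb E\sigma_i^2\ge c$ and $\mathbb E\sigma_i^2\sigma_j^2\ge c$. Expanding $g$ in the centred spins gives

$$\operatorname{Var}(g\mid y)=\sum_i\sigma_i^2\Big(h'_i+\sum_jJ'_{ij}\mu_j\Big)^2+\sum_{i<j}\sigma_i^2\sigma_j^2\,(J'_{ij})^2 .$$

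Now use $|\mu_j|\le1$ and $\operatorname{Var}g\ge\mathbb E\operatorname{Var}(g\mid y)$. ∎

Taking $J'=0$ shows that every principal submatrix $C_T$ of $C$ satisfies

$$C_T\succeq cI,\qquad\|C_T^{-1}\|_{\rm op}\le1/c. \tag{7}$$

Models of width at most $w$ form a convex set, and the second derivative of $\ln Z$ in the direction $(h',J')$ is $\operatorname{Var}g$. For any two such models, Taylor's formula therefore gives

$$\mathcal D(p_\theta,p_{\hat\theta})\ge\frac c2\,\Phi(\hat h-h,\hat J-J). \tag{8}$$

Next we study how an entry of the inverse correlation matrix depends on the corresponding coupling. As a function of $\tanh J_{ij}$, it is analytic in the unit disc with a bound independent of $N$. It also has a pole at $1$, where the two spins lock together. These two facts prevent it from being small at many separated points.

**Lemma 2.** *There are $n\ge2$ and $b>0$, depending only on $w$, with the following property. Fix distinct spins $i,j$, a set $T$ containing both, and a model of width at most $w$ with $J_{ij}=0$. Give $J_{ij}$ any $n$ values in $[-w,w]$ that are pairwise at least $\zeta>0$ apart. Then at one of these values $|(C_T^{-1})_{ij}|\ge b\,\zeta^{n-1}$.*

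*Proof.* Let $\langle\cdot\rangle_0$ be the average at $J_{ij}=0$, and put $t=\tanh J_{ij}$ and $\chi_0=\langle s_is_j\rangle_0$. With $\phi=(1,\mathbf s_T)$, define

$$Q_0=\langle\phi\phi^{\mathsf T}\rangle_0,\qquad Q_1=\langle s_is_j\,\phi\phi^{\mathsf T}\rangle_0 .$$

Since $e^{J_{ij}s_is_j}$ is proportional to $1+ts_is_j$, we have $\langle\phi\phi^{\mathsf T}\rangle=(Q_0+tQ_1)/(1+t\chi_0)$. The $T\times T$ block of the inverse of this matrix is $C_T^{-1}$, by the Schur complement formula.

Choose a basis $v_\nu$, orthonormal for $Q_0$, with $Q_1v_\nu=\lambda_\nu Q_0v_\nu$. Then $|\lambda_\nu|\le1$ and

$$(C_T^{-1})_{ij}=(1+t\chi_0)f(t),\qquad f(t)=\sum_\nu\frac{v_\nu(i)v_\nu(j)}{1+t\lambda_\nu}. \tag{9}$$

By (7), $\sum_\nu v_\nu(i)^2=(Q_0^{-1})_{ii}\le1/c$, and likewise for $j$. Hence

$$\sum_\nu|v_\nu(i)v_\nu(j)|\le\frac1c,\qquad |f(t)|\le\frac1{c(1-|t|)}\quad\text{for complex }|t|<1. \tag{10}$$

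We now find a point where $f$ is large. Because $s_is_j(s_i-s_j)=-(s_i-s_j)$, we may take $v_0=(e_i-e_j)/\sqrt{2-2\chi_0}$ with $\lambda_0=-1$. Then $|v_0(i)v_0(j)|\ge1/4$.

For $\nu\ne0$, write $v_\nu\cdot\phi=\psi+\beta(s_i-s_j)$, where $\psi=Y+\alpha(s_i+s_j)$ and $Y$ does not involve $s_i,s_j$. Orthogonality to $v_0$ gives $\langle\psi^2\rangle_0\ge1$. Given the other spins, each value of $(s_i,s_j)$ has probability at least $(1+e^{2w})^{-2}\ge c$. Therefore

$$1+\lambda_\nu=\big\langle(1+s_is_j)(v_\nu\cdot\phi)^2\big\rangle_0\ge2c\,\big\langle(Y+2\alpha)^2+(Y-2\alpha)^2\big\rangle_0\ge2c\,\langle\psi^2\rangle_0\ge2c .$$

For $0\le t<1$ it follows that

$$|f(t)|\ge\frac1{4(1-t)}-\frac1{2c^2}.$$

In particular $|f(t_0)|\ge1$ at $t_0=1-c^2/4$. Note that $t_0>\tanh w$.

Finally we interpolate. Put $R=1-c^2/8$, $\rho=t_0/R<1$ and $F(z)=f(Rz)$. By (10), $F$ is analytic on the closed unit disc and $|F|\le8/c^3$ there. Also $|F(\rho)|\ge1$. The $n$ given couplings correspond to points $z_l=t_l/R\in(-\rho,\rho)$ that are pairwise at least $c\zeta$ apart. Let

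$$B(z)=\prod_{l=1}^n\frac{z-z_l}{1-z_lz},$$

which has modulus one on the unit circle. The residue theorem gives

$$F(\rho)=\frac{B(\rho)}{2\pi\mathrm i}\oint_{|z|=1}\frac{F(z)\,dz}{(z-\rho)B(z)}+\sum_{l=1}^n\frac{B(\rho)F(z_l)}{(\rho-z_l)B'(z_l)} .$$

We have $|B(\rho)|\le q^n$ with $q=2\rho/(1+\rho^2)<1$. The first term is thus at most $8q^n/[c^3(1-\rho)]$ in modulus. Fix $n=n(w)\ge2$ so that this is at most $1/2$.

In the sum, $|B(\rho)/(\rho-z_l)|\le1/(1-\rho^2)$ and $|B'(z_l)|\ge(c\zeta/2)^{n-1}$. Consequently

$$\max_l|F(z_l)|\ge\frac{1-\rho^2}{2n}\Big(\frac{c\zeta}2\Big)^{n-1}.$$

Since $1+t_l\chi_0\ge1-\tanh w\ge c$, the lemma follows from (9). ∎

We will twice use the following observation. If a set of real numbers contains no $n$ points pairwise at least $\zeta$ apart, then it has measure at most $2n\zeta$, because the intervals of radius $\zeta$ around a maximal separated subset cover it.

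*Proof of Theorem 2(a).* By (7), each row of $C^{-1}$ has Euclidean norm at most $1/c$, which bounds the number of large entries. Now condition on all couplings but $J_{ij}$, and apply Lemma 2 with $T$ the set of all spins. The values of $J_{ij}$ with $|(C^{-1})_{ij}|<\gamma$ have measure at most $2n(\gamma/b)^{1/(n-1)}$, and the density of $J_{ij}$ is at most $\kappa$. ∎

The full matrix $C$ cannot be inverted from data of fixed accuracy, which is why we use the iteration (2). The difficulty is that the spins it selects depend on $J_{ij}$. We deal with this by running it at $n$ values of $J_{ij}$ and applying Lemma 2 to the union of the selected spins.

Say that a model of width at most $w$ *can lose* the pair $(ij)$ if $(ij)\notin\Gamma$ for some $\delta$-accurate data and some way of breaking ties. The set of such models is closed, hence measurable: the data range over a compact set, and each of the finitely many sequences of choices is described by non-strict inequalities.

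**Lemma 3.** *Let $\delta\le1/(24K)$, and fix all parameters except $J_{ij}$. The values of $J_{ij}$ at which the model can lose $(ij)$ have measure at most $\Lambda(K)$, where $\Lambda$ depends only on $w$ and $\Lambda(K)\to0$ as $K\to\infty$.*

*Proof.* Consider first a single run of (2) for spin $i$. Put $\tau_r=(\tilde Cu^r)_{j_r}$ and $\Sigma=\sum_{r<K}\tau_r^2$. Since $C_{j_rj_r}\le1$ and the entries of $\tilde C-C$ are at most $1/(8K)$ in modulus,

$$u^{r+1}\cdot Cu^{r+1}\le u^r\cdot Cu^r-\tau_r^2+\frac{|\tau_r|\,\|u^r\|_1}{4K}.$$

The quadratic form starts at $C_{ii}\le1$ and stays nonnegative. Moreover $\sum_r|\tau_r|\le\sqrt{K\Sigma}$ and $\|u^r\|_1\le1+\sqrt{K\Sigma}$. Summing over $r$ gives $\Sigma\le1+(1+2K\Sigma)/(4K)$, so $\Sigma\le3$ and $\|u^r\|_1\le3\sqrt K$. The true residuals $a_r=\max_{j'\ne i}|(Cu^r)_{j'}|$ then satisfy $a_r\le|\tau_r|+3/(8\sqrt K)$, whence

$$\sum_{r<K}a_r^2\le7. \tag{11}$$

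Now suppose that at each of $n$ values of $J_{ij}$, pairwise at least $\zeta$ apart, there is a run with $j\notin L_i$. Label the runs by $l=1,\dots,n$. By (11) and $\sum_{r<K}1/(r+1)\ge\ln K$, there is a common step $r$ with

$$(r+1)\sum_la_{r,l}^2\le\frac{7n}{\ln K}.$$

Let $T$ consist of $i$, $j$ and all spins chosen before step $r$ in any of the runs. Then $|T\setminus\{i\}|\le n(r+1)$.

Fix one run. Let $u$ be its vector $u^r$, which is supported in $T$, and let $y=C_Tu$ with $C$ evaluated at that run's coupling. The part of $y$ outside coordinate $i$ has squared norm at most $7n^2/\ln K$. By (7),

$$\|u-y_iC_T^{-1}e_i\|_2\le\xi,\qquad\xi=\frac nc\sqrt{\frac7{\ln K}} .$$

Take $K$ so large that $\xi\le1/2$. Since $u_i=1$ and $(C_T^{-1})_{ii}\le1/c$, we get $|y_i|\ge c/2$. Since $u_j=0$, we then get $|(C_T^{-1})_{ij}|\le2\xi/c$.

This holds at all $n$ values with the same set $T$. It contradicts Lemma 2 if $\zeta$ is defined by $b\zeta^{n-1}=3\xi/c$. So the values at which $j\notin L_i$ is possible have measure at most $2n\zeta$. The same holds with $i$ and $j$ exchanged, and $\Lambda(K)=4n\zeta$ tends to zero. For smaller $K$ take $\Lambda(K)=2w$. ∎

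We turn to steps 2 and 3. The linear program need not find the true decomposition of the graph. By Hölder's inequality, any fractional partition of small total cost produces a good global model.

**Lemma 4.** *Let $\theta$ have width at most $w$, and let the data be $\delta$-accurate with $\delta\le\eta$. Let $\Pi$ be any partition of the spins into clusters, and let $X$ be the sum of $|J_{ij}|$ over pairs in different parts. Then $\hat\theta$ has width at most $w$, and*
$$\mathcal D(p_\theta,p_{\hat\theta})+\sqrt\eta\,\big(\|\hat J\|_1-\|J\|_1\big)\le2X+5w\eta N. \tag{12}$$

*Proof.* The width bound follows from $\sum_{W\ni i}x_W=1$. The same constraint gives Finner's inequality [24] for positive functions $f_W$:

$$\sum_{\mathbf s}\prod_Wf_W(\mathbf s_W)^{x_W}\le\prod_W\Big(\sum_{\mathbf s_W}f_W(\mathbf s_W)\Big)^{x_W}. \tag{13}$$

Indeed, the exponents of the factors containing $s_1$ add up to one. Hölder's inequality therefore bounds the sum over $s_1$ by the same product with each of these $f_W$ summed over $s_1$. Repeating this for the other spins proves (13).

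Applied to the Boltzmann weights of the models $\theta^W$, it gives $\ln Z(\hat\theta)\le\sum_Wx_W\ln Z_W(\theta^W)$. Let $\ell$ be the function (3) for the set of all spins. Its data terms are linear and its penalty obeys the triangle inequality, so

$$\ell(\hat\theta)\le\sum_Wx_WS_W .$$

Let $\theta^\Pi$ be $\theta$ with the couplings between different parts deleted. The partition $\Pi$ is feasible in (4), and the restriction of $\theta$ to each part is a competitor in step 2. Hence

$$\sum_Wx_WS_W\le\sum_{W\in\Pi}S_W+2w\eta N\le\ell(\theta^\Pi)+3w\eta N .$$

The deletion changes $\ln Z$ and the data term by at most $X$ each, and does not increase the penalty. Thus $\ell(\hat\theta)-\ell(\theta)\le2X+3w\eta N$.

With exact data, $\ell(\hat\theta)-\ell(\theta)$ equals the left side of (12). Errors in the data change it by at most $\delta(\|\hat h-h\|_1+\|\hat J-J\|_1)\le2w\eta N$. ∎

*Proof of Theorem 1.* Let $\eta$ be small, to be fixed below, and put $k=k(\eta)$. Remove at most $\eta N$ spins so that the remaining components have size at most $k$. The bonds touching removed spins have total strength at most $w\eta N$.

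For (a), take $\delta\le\eta$. Let $\Pi$ consist of these components and of the removed spins as singletons. Then $X\le w\eta N$.

For (b), choose $K$ with $\kappa D\Lambda(K)\le\varepsilon\eta$, and take $\delta\le\min\{\eta,1/(24K)\}$. By Lemma 3 and independence, the expected number of bonds that can be lost is at most $\varepsilon\eta N$. With probability at least $1-\varepsilon$ there are at most $\eta N$ of them. On this event take any $\delta$-accurate data. Let $\Pi$ consist of the components of $E\cap\Gamma$ on the remaining spins, together with the removed spins as singletons. All parts are clusters. A bond between different parts either touches a removed spin or is missing from $\Gamma$, so $X\le2w\eta N$.

In both cases the right side of (12) is at most $9w\eta N$. Using $\|J\|_1\le wN/2$ and $\mathcal D\ge0$, we obtain

$$\mathcal D(p_\theta,p_{\hat\theta})\le10w\sqrt\eta\,N,\qquad\|\hat J\|_1-\|J\|_1\le9w\sqrt\eta\,N. \tag{14}$$

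By (8), $\Phi(\hat h-h,\hat J-J)\le\Delta^2N$ with $\Delta^2=20w\sqrt\eta/c$. There are at most $DN$ bonds, so Cauchy–Schwarz gives $\sum_E|\hat J_{ij}-J_{ij}|\le\sqrt D\,\Delta N$. Outside $E$ the true couplings vanish, and

$$\sum_{(ij)\notin E}|\hat J_{ij}|\le\|\hat J\|_1-\|J\|_1+\sum_{(ij)\in E}|\hat J_{ij}-J_{ij}| .$$

Combining these bounds, and applying Cauchy–Schwarz also to the second term of $\Phi$, we find

$$\|\hat J-J\|_1\le\big(2\sqrt D\,\Delta+9w\sqrt\eta\big)N,\qquad\|\hat h-h\|_1\le\Delta N+2\|\hat J-J\|_1 .$$

Together with (14), this proves (5) once $\eta$ is small enough in terms of $\varepsilon,w,D$.

It remains to count arithmetic operations, with constants allowed to depend on $w,K,k,\eta$. Each update (2) changes $\tilde Cu^r$ by a multiple of one column of $\tilde C$, so screening costs $O(KN^2)$. A connected set of at most $k$ spins is the range of a walk of fewer than $2k$ steps. Screening therefore leaves at most $N(K+1)^{2k}$ clusters, compared with at most $N^k$ without it. Each local fit takes constant time, for instance by a grid search.

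To solve (4), put $G_W=\sum_{i\in W}S_{\{i\}}-S_W$. The program is equivalent to maximizing $\sum_Wx_WG_W$ over the clusters with $G_W>0$, subject to $x\ge0$ and $\sum_{W\ni i}x_W\le1$, with singletons filling the slack. This is a packing linear program. Such a program with $L$ nonzero coefficients can be solved to within a factor $1-\eta$ in $L\cdot\operatorname{poly}(\ln L,1/\eta)$ operations [25].

Since $S_{\{i\}}\le\ln2+\eta$ and $S_W\ge|W|(\ln2-w)$, we have $G_W\le2w|W|$. The optimum is thus at most $2wN$, and the additive error is at most $2w\eta N$, as required. The total cost is $O(N^2)$ with screening and $O(N^{k+1})$ without. ∎

*Proof of Theorem 2(b).* We first show that every model of width at most $w$ satisfies

$$\sum_{i<j}J_{ij}C_{ij}\ge c^2\|J\|_2^2 . \tag{15}$$

Split the spins into sets $U$ and $V$. For $j\in V$ let $y_j=\sum_{i\in U}J_{ij}s_i$, and put $\bar y=\langle y\rangle$. Let $\Psi(y)$ be the log-partition function of the model on $V$ with fields $h+y$, so that the mean of $\mathbf s_V$ given $\mathbf s_U$ is $\nabla\Psi(y)$. On the convex hull of the possible $y$ this model has width at most $w$, so $\nabla^2\Psi\succeq cI$ by (7). Using (7) once more,

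$$\sum_{i\in U,\,j\in V}J_{ij}C_{ij}=\big\langle(y-\bar y)\cdot(\nabla\Psi(y)-\nabla\Psi(\bar y))\big\rangle\ge c\sum_{j\in V}\operatorname{Var}y_j\ge c^2\sum_{i\in U,\,j\in V}J_{ij}^2 .$$

Averaging over a uniformly random split gives (15).

Put $\alpha=\varepsilon/(8\kappa)$ and $\sigma=c^2\alpha^2/(8w)$. By Markov's inequality, with probability at least $1-\varepsilon/2$ at most half of the bonds have $|J_{ij}|<\alpha$. Then $\|J\|_2^2\ge\alpha^2|E|/2\ge\alpha^2N/4$.

Choose $K$ with $\kappa\Lambda(K)\le\varepsilon\sigma/2$, and take $\delta\le\min\{\sigma/3,1/(24K)\}$. By Lemma 3, with probability at least $1-\varepsilon/2$ at most $\sigma|E|$ bonds can be lost. On both events, (15) and $|C_{ij}|\le1$ give

$$\sum_{i<j}J^\Gamma_{ij}J_{ij}\ge c^2\|J\|_2^2-2w\sigma|E|\ge\frac{c^2}2\|J\|_2^2 .$$

The graph $\Gamma$ has at most $KN/2$ edges and $|\tilde C_{ij}|\le2$, so $\|J^\Gamma\|_2^2\le2KN$. The claim follows with $\omega=c^2\alpha/(4\sqrt{2K})$. ∎

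Several earlier methods share ingredients with cluster reconstruction. The closest is the adaptive cluster expansion of Cocco and Monasson [7], which also fits small clusters exactly and selects them by their entropies. That expansion, like Kikuchi's approximation [26], combines clusters with coefficients of both signs. Here the counting numbers form an optimized fractional partition, which makes the one-sided bound (13) available. Replacing $\ln Z$ by an upper bound is also the idea of the tree-reweighted approximation [27], applied to the inverse problem in [28]. Cutting a *known* minor-free graph into small pieces has been used for the forward problem [29].

The iteration (2) is a form of matching pursuit [30]. Loh and Wainwright [31] gave conditions under which generalized inverse covariance matrices vanish *off* the graph, whereas Theorem 2 concerns the entries *on* the graph. Generic non-vanishing of partial correlations is known in statistics as faithfulness, and has been studied quantitatively for Gaussian models [32]. What Lemma 2 adds is a bound for Ising models that is uniform in $N$ and in the conditioning set. Theorem 2(b) is a counterpart of the finite overlap observed numerically in the glassy regime in [3]. It concerns a different estimator, however, and does not cover the Sherrington–Kirkpatrick model, whose width grows with $N$.

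To conclude, magnetizations and pair correlations are enough to reconstruct a bounded-width Ising model on an unknown planar or finite-dimensional graph in polynomial time, to any fixed error per spin. Frustration, criticality and long-range order do not prevent this. For disordered couplings, linear response reduces the search to a bounded number of candidates per spin, and the expense becomes proportional to that of reading the correlation matrix.

The guarantees are averages over the system, so a small fraction of the bonds may be wrong. The constants obtained here are also far too large for practical use. Natural next questions are whether quadratic time is possible without disorder, whether every bond of an unknown planar model at zero field can be recovered from pair correlations in polynomial time, and how the screening argument extends to the Potts variables used for proteins.
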